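# Distributed Primal Decomposition with Unknown Costs: Exact Convergence Conditions and Last-iterate Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed primal decomposition algorithm of Camisa, Benevento and Notarstefano, in which $N$ agents share a resource while learning their convex costs. We prove that the allocations stay, for all time, within a multiple of the step-size of a proximal point sequence. Two results follow. First, for step-sizes $\alpha^t$ and vanishing learning errors $\epsilon^t$, the allocations converge to an optimum on every instance if and only if $\alpha^t\to0$, $\sum_t\alpha^t=\infty$ and $\sum_t\alpha^t\epsilon^t<\infty$. Square-summable step-sizes and tie-break rules are therefore unnecessary, while the last condition is missing from the original theorem. Second, we bound the error of every iterate. The step-size term of the bound carries a factor $\log N$, where the sharp theory for general convex functions gives a factor $N$. Explicit examples show that this term is optimal up to a factor of order $\log\log N$, and that the learning term is optimal up to a constant on every connected graph.

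**Index Terms.** Distributed Optimization, Constraint-Coupled Optimization, Cost Function Estimation, Last-iterate Convergence

## I. Introduction

Distributed optimization is a basic tool for coordinating networks of decision makers [1], [2]. In many control applications each agent has its own variable and its own cost, and the agents interact only through a shared budget. Primal decomposition handles such constraint-coupled problems by letting neighbors trade portions of the budget, and it recovers primal solutions without averaging [3], [4]. For known costs, convergence rates are also available for primal-dual and multiplier methods [5], [6], which use different local problems and additional states.

When the costs are unknown, optimization and estimation must run together [7]. Camisa, Benevento and Notarstefano [8] proposed to run primal decomposition on estimated costs. Their main result [8, Theorem V.4] assumes uniformly convergent estimates, square-summable but non-summable step-sizes, and a tie-break rule for the multipliers. It asserts that the allocations converge, that the cost converges, and that all limit points are optimal. It gives no rate.

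Their algorithm is an $\epsilon$-subgradient method in dimension $N-1$, so the general theory of such methods is the natural benchmark. That theory gives convergence of the cost for vanishing step-sizes and errors. It gives convergence of the iterates when $\sum_t(\alpha^t)^2$ and $\sum_t\alpha^t\epsilon^t$ are finite [9]. With standard step-sizes, dimension-free bounds on the last iterate lose a factor $\log t$ [10], [11], which schedules tuned to a known horizon can remove [11]. Recently, Beretta, Cesari, Colomboni and Paudice [12] settled the case of fixed dimension $d$. For exact subgradients, Lipschitz constant $G$ and constant step-size $\alpha$, the steady-state error is at most $(d+\frac12)G^2\alpha$, and the last iterate can have error $(d-2)G^2\alpha/8$.

We show that the network structure allows much more, with no change to the algorithm. Our central result is that the allocations track a proximal point sequence with an error that is linear in the step-size and does not grow with time. From this we derive a bound for every iterate, under arbitrary step-sizes and learning errors, in which the factor $d=N-1$ of [12] is replaced by $O(\log N)$. We also prove that the allocations converge for step-sizes that vanish arbitrarily slowly. No tie-break rule is needed, and uniform convergence of the estimates is replaced by a weaker, one-sided condition. Finally, we prove that our convergence conditions are necessary and that our bounds are nearly optimal. One of the examples shows that the convergence of the allocations claimed in [8] is false without an additional hypothesis.

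Three ideas are borrowed. Measuring the distance between two trajectories through a convex set with prescribed normals is due to Dupuis and Ishii [13], who used it for the Skorokhod problem; see also [14]. We construct such a set, of polynomial size, for every graph, and apply it to separable convex costs. The obtuse-angle argument in Lemma V.1 is adapted from [12]. Lemma V.2 is a weighted form of the suffix argument of [10].

Section II states the problem and Section III recalls the algorithm. Section IV proves the tracking result and Section V the convergence theorem. Section VI contains the lower bounds.

## II. Problem Statement

The optimization problem and the network are those of [8]. The estimation model is more general.

### A. Constraint-coupled Optimization over a Network

A group of $N\ge2$ agents must solve

$$
\min_{x_1\in X_1,\dots,x_N\in X_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subj. to}\quad\sum_{i=1}^N g_i(x_i)\le b, \tag{1}
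$$

where $f_i,g_i:\mathbb R^{n_i}\to\mathbb R$ and $b\in\mathbb R$. The following assumption is in force throughout.

**Assumption II.1.** The functions $f_i,g_i$ are convex. The sets $X_i$ are non-empty, convex and compact. Some point of $X_1\times\dots\times X_N$ satisfies the coupling constraint strictly.

Problem (1) then has a finite optimal cost $f^\star$ and a Lagrange multiplier $\mu^\star\ge0$. We fix a penalty parameter $M>\mu^\star$.

The agents communicate over a fixed, connected, undirected graph with $m$ edges and Laplacian $L$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$.

### B. Cost Estimates and Learning Error

At iteration $t$, an oracle gives agent $i$ an estimate $f_i^t$ of $f_i$, and the agent computes a point $x_i^t\in X_i$. We define the *learning error*, assumed finite, as

$$
\epsilon_i^t=\sup_{x\in X_i}\big(f_i^t(x)-f_i(x)\big)-\big(f_i^t(x_i^t)-f_i(x_i^t)\big),\qquad \epsilon^t=\sum_{i=1}^N\epsilon_i^t . \tag{2}
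$$

Since $0\le\epsilon_i^t\le2\sup_{X_i}|f_i^t-f_i|$, the uniform convergence assumed in [8] implies $\epsilon^t\to0$. The converse fails. For example, an underestimate of $f_i$ only has to be accurate at the point $x_i^t$.

## III. Distributed Primal Decomposition with Estimated Costs

We recall the algorithm of [8], with step-sizes $\alpha^t>0$.

> **Algorithm 1 (DPD-Learn [8]).** Choose $y_i^0\in\mathbb R$ with $\sum_iy_i^0=b$. At each $t\ge0$, agent $i$ does the following.
>
> 1. It receives $f_i^t$ from its oracle.
> 2. It computes a primal-dual pair $((x_i^t,\rho_i^t),\mu_i^t)$ of
> $$\min_{x_i\in X_i,\ \rho_i\ge0}\ f_i^t(x_i)+M\rho_i\quad\text{subj. to}\quad g_i(x_i)\le y_i^t+\rho_i .$$
> 3. It sets $y_i^{t+1}=y_i^t+\alpha^t\sum_{j\in\mathcal N_i}(\mu_i^t-\mu_j^t)$.

A primal-dual pair is a saddle point of the Lagrangian. Thus $(x_i^t,\rho_i^t)$ is feasible and

$$
0\le\mu_i^t\le M,\qquad x_i^t\in\arg\min_{X_i}\,(f_i^t+\mu_i^tg_i),\qquad \mu_i^t\big(g_i(x_i^t)-y_i^t\big)=M\rho_i^t . \tag{3}
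$$

Such a pair exists whenever $f_i^t$ is convex and continuous. We only assume that it exists, and any pair may be selected. Progress is measured with the true costs, through

$$
J_i^t=f_i(x_i^t)+M\rho_i^t,\qquad E^t=\sum_{i=1}^NJ_i^t-f^\star .
$$

## IV. Algorithm Analysis: Preliminary Results

We first collect some standard facts. We then construct a polytope adapted to the graph and use it to prove the tracking result.

### A. Review of Primal Decomposition

Let $Y=\{y\in\mathbb R^N:\sum_iy_i=b\}$, and define the primal functions

$$
p_i(y_i)=\min_{x\in X_i}\big\{f_i(x)+M(g_i(x)-y_i)_+\big\},\qquad P(y)=\sum_{i=1}^Np_i(y_i).
$$

Each $p_i$ is convex, non-increasing and $M$-Lipschitz. With $s^t=-\mu^t\in[-M,0]^N$, the update reads

$$
y^{t+1}=y^t-\alpha^tLs^t, \tag{4}
$$

so $y^t\in Y$ for all $t$. Let $Y^\star$ be the set of minimizers of $P$ on $Y$. The next lemma is the exact penalty property of [3], [4].

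**Lemma IV.1.** *The sublevel sets of $P$ in $Y$ are compact, and $\min_YP=f^\star$. Moreover,*

$$
\Big(\sum_ig_i(x_i^t)-b\Big)_+\le\frac{E^t}{M-\mu^\star},\qquad-\frac{\mu^\star E^t}{M-\mu^\star}\le\sum_if_i(x_i^t)-f^\star\le E^t. \tag{5}
$$

*Proof.* We have $p_i(y_i)\ge\min_{X_i} f_i+M(\min_{X_i} g_i-y_i)_+$. On a sublevel set all coordinates are therefore bounded below. Since their sum is fixed, the set is compact.

Suppose that $y\in Y$, $x_i\in X_i$, $\rho_i\ge0$ and $g_i(x_i)\le y_i+\rho_i$ for all $i$. Then $\sum_ig_i(x_i)-b\le\sum_i\rho_i$, and so $\sum_if_i(x_i)\ge f^\star-\mu^\star\sum_i\rho_i$. This gives $P\ge f^\star$ on $Y$ and $E^t\ge(M-\mu^\star)\sum_i\rho_i^t$, and (5) follows. Finally, if $x^\star$ solves (1), there is $y\in Y$ with $y_i\ge g_i(x_i^\star)$ for all $i$, and it satisfies $P(y)\le f^\star$. ∎

Hence $E^t$ controls both optimality and feasibility. The estimates enter the analysis only through the functions

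$$
p_i^t(y_i)=\max\big\{p_i(y_i),\ J_i^t+s_i^t(y_i-y_i^t)\big\},\qquad P^t(y)=\sum_ip_i^t(y_i).
$$

**Lemma IV.2.** *Each $p_i^t$ is convex and satisfies*
$$p_i\le p_i^t\le p_i+\epsilon_i^t,\qquad p_i^t(y_i^t)=J_i^t,\qquad s_i^t\in\partial p_i^t(y_i^t).$$
*In particular,*

$$
P(y^t)-f^\star\le E^t\le P(y^t)-f^\star+\epsilon^t. \tag{6}
$$

*Proof.* By (2) and (3), every $x\in X_i$ and $y_i\in\mathbb R$ satisfy

$$
\begin{aligned}
f_i(x)+M(g_i(x)-y_i)_+&\ge f_i(x)+\mu_i^t(g_i(x)-y_i)\\
&\ge f_i(x_i^t)+\mu_i^t(g_i(x_i^t)-y_i)-\epsilon_i^t\\
&=J_i^t+s_i^t(y_i-y_i^t)-\epsilon_i^t .
\end{aligned}
$$

Minimizing over $x$ gives $p_i^t\le p_i+\epsilon_i^t$. Feasibility gives $J_i^t\ge p_i(y_i^t)$, so the affine piece of $p_i^t$ is active at $y_i^t$. The remaining claims follow. ∎

### B. A Polytope Adapted to the Graph

Let $H=\{v\in\mathbb R^N:\sum_iv_i=0\}$, and let $L^+$ be the pseudoinverse of $L$. From now on, norms, distances and projections refer to the inner product $\langle v,w\rangle=v^\top L^+w$ on $H$. For $s\in\mathbb R^N$ and $v\in H$,

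$$
\langle Ls,v\rangle=s^\top v,\qquad\|Ls\|^2=\sum_{\text{edges }\{i,j\}}(s_i-s_j)^2 . \tag{7}
$$

It follows that $\|Ls^t\|^2\le mM^2$ and that $P$ is $\sqrt m\,M$-Lipschitz on $Y$.

**Lemma IV.3.** *There is a polytope $B\subset H$ containing $0$ with the following properties.*

1. *Every $u\in B$ satisfies $\|u\|\le4Nm^{3/2}$.*
2. *Let $c>0$ and $v\in H$. Let $u$ be the projection of $v$ onto $cB$, and set $w=v-u$. Then $w_i>0$ implies $v_i>cd_i$, and $w_i<0$ implies $v_i<-cd_i$.*

*Proof.* Let $e_i$ be the coordinate vectors, and define

$$
\omega=\frac1{2m}(d_1,\dots,d_N),\qquad\Gamma_{ij}=\langle e_i-\omega,\,e_j-\omega\rangle .
$$

The Cauchy–Schwarz inequality along a path from $i$ to $j$ gives $\langle Ls,e_i-e_j\rangle=s_i-s_j\le\sqrt N\,\|Ls\|$ for all $s$. Hence $\|e_i-e_j\|^2\le N$. Since $\omega$ is a convex combination of the $e_j$, we obtain $|\Gamma_{ij}|\le N$. The column $\Gamma_{\cdot j}$ differs from $L^+(e_j-\omega)$ by a constant vector, so $L\Gamma_{\cdot j}=e_j-\omega$. In particular,

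$$
2m\,(L\Gamma_{\cdot j})_i=-d_i\qquad\text{for }i\ne j. \tag{8}
$$

Define

$$
B=\big\{u\in H:\ \langle u,e_i-e_j\rangle\le2m(N-\Gamma_{ij})\ \text{ for all }i\ne j\big\}.
$$

This set contains $0$. With $\eta=L^+u$, its constraints read $\eta_i-\eta_j\le2m(N-\Gamma_{ij})$, and they hold trivially for $i=j$ as well. They imply $|\eta_i-\eta_j|\le4mN$. Since $u=L\eta$, (7) gives property 1.

Suppose that the constraint $(i,j)$, with $i\neq j$, is active at $u\in B$. Then the vector $\eta+2m\Gamma_{\cdot j}$ has a largest entry at $i$, so its Laplacian is non-negative there. By (8), this means $u_i\ge d_i$. Similarly, by the symmetry of $\Gamma$, the vector $\eta-2m\Gamma_{\cdot i}$ has a smallest entry at $j$, which gives $u_j\le-d_j$.

For property 2, we may take $c=1$ by scaling. The vector $w$ lies in the normal cone of $B$ at $u$. Thus $w=\sum\lambda_{ij}(e_i-e_j)$ with $\lambda_{ij}\ge0$, where the sum runs over the active constraints. If $w_i>0$, then $i$ is the first index of an active constraint, and $v_i=u_i+w_i>d_i$. If $w_i<0$, then $i$ is the second index of an active constraint, and $v_i<-d_i$. ∎

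### C. Allocations Track a Proximal Sequence

Fix a starting time $k$. For the analysis only, define

$$
z^k=y^k,\qquad z^{j+1}=\arg\min_{z\in Y}\Big\{P^j(z)+\frac{\|z-z^j\|^2}{2\alpha^j}\Big\},\quad j\ge k. \tag{9}
$$

The optimality condition is $z^{j+1}=z^j-\alpha^jL\sigma^j$ for some $\sigma^j$ with $\sigma_i^j\in\partial p_i^j(z_i^{j+1})$. For $t>k$, we write

$$
A=\sum_{j=k}^{t-1}\alpha^j,\qquad\bar\alpha=\max_{k\le j<t}\alpha^j,\qquad\bar\epsilon=\max_{k\le j\le t}\epsilon^j,\qquad R_k=\operatorname{dist}(y^k,Y^\star). \tag{10}
$$

The following proposition is the key step. Its bound involves neither the length of the time window nor the learning errors.

**Proposition IV.4.** *For all $t>k$, we have $\|y^t-z^t\|\le4Nm^{3/2}M\bar\alpha$.*

*Proof.* Let $c=M\bar\alpha$, $v^j=y^j-z^j$ and $\psi(v)=\frac12\operatorname{dist}(v,cB)^2$. The function $\psi$ is convex, and its gradient at $v$ is $v$ minus the projection of $v$ onto $cB$.

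Fix $k\le j<t$, and let $w$ be this gradient at $v^{j+1}$. Since $v^j-v^{j+1}=\alpha^jL(s^j-\sigma^j)$, convexity and (7) give

$$
\psi(v^j)\ge\psi(v^{j+1})+\alpha^j\sum_{i=1}^N(s_i^j-\sigma_i^j)\,w_i .
$$

We claim that every term of the sum is non-negative. By (4), $|y_i^{j+1}-y_i^j|\le cd_i$. If $w_i>0$, Lemma IV.3 gives $y_i^{j+1}-z_i^{j+1}>cd_i$, and therefore $y_i^j>z_i^{j+1}$. The numbers $s_i^j$ and $\sigma_i^j$ are subderivatives of the same convex function $p_i^j$ at these two points. Hence $s_i^j\ge\sigma_i^j$. The case $w_i<0$ is symmetric.

Thus $\psi(v^t)\le\psi(v^k)=0$, that is, $v^t\in cB$. Property 1 of Lemma IV.3 completes the proof. ∎

## V. Algorithm Analysis: Convergence Result

The proximal sequence has no error due to the step-size. We use it to cover almost the whole time window, and we analyze the algorithm directly only on a final stretch of length polynomial in $N$.

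### A. Two Last-iterate Estimates

For $z\in Y$, the optimality condition of (9) and Lemma IV.2 give

$$
\begin{aligned}
\|z^{j+1}-z\|^2&\le\|z^j-z\|^2+2\alpha^j(\sigma^j)^\top(z-z^{j+1})\\
&\le\|z^j-z\|^2+2\alpha^j\big(P(z)-P(z^{j+1})+\epsilon^j\big).
\end{aligned} \tag{11}
$$

**Lemma V.1.** *For all $t>k$, we have $P(z^t)-f^\star\le R_k^2/(2A)+2(N-1)\bar\epsilon$.*

*Proof.* Define the levels $c_n=f^\star+R_k^2/(2A)+2n\bar\epsilon$, and suppose that $P(z^t)>c_{N-1}$. Let $\xi_0$ be the projection of $y^k$ onto $Y^\star$. Summing (11) with $z=\xi_0$ shows that $P(z^j)\le c_1$ for some $k<j\le t$. For $1\le n\le N-1$, let $j_n<t$ be the last index in $[k,t]$ with $P(z^{j_n})\le c_n$, and set $\xi_n=z^{j_n}$.

Fix $0\le l<n$. Sum (11) over $j_n\le j<t$, once with $z=\xi_n$ and once with $z=\xi_l$, and add the results. This gives

$$
\begin{aligned}
2\langle z^t-\xi_n,\,z^t-\xi_l\rangle&=\|z^t-\xi_n\|^2+\|z^t-\xi_l\|^2-\|\xi_n-\xi_l\|^2\\
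&\le2\sum_{j=j_n}^{t-1}\alpha^j\big(c_n+c_l+2\bar\epsilon-2P(z^{j+1})\big)<0,
\end{aligned}
$$

because $c_l+2\bar\epsilon\le c_n<P(z^{j+1})$. So the $N$ vectors $a_n=z^t-\xi_n$ have pairwise negative inner products. Moreover, any $\sigma\in\partial P(z^t)$ satisfies $\sigma^\top a_n\ge P(z^t)-P(\xi_n)>0$ for all $n$.

Such vectors are linearly independent. Indeed, a linear relation can be written as $a=\sum_{n\in I}\lambda_na_n=\sum_{n\notin I}\lambda_na_n$ with all $\lambda_n\ge0$. Taking the inner product of the two expressions gives $\|a\|^2\le0$. Then $\sigma^\top a=0$, which forces every $\lambda_n$ to vanish. This contradicts $\dim H=N-1$. ∎

For the second estimate, define

$$
\beta=\bar\epsilon+\tfrac12mM^2\bar\alpha,\qquad W_j=\bar\alpha+\sum_{l=j}^{t-1}\alpha^l\quad(k\le j\le t).
$$

**Lemma V.2.** *For all $k\le j\le t$ and $z\in Y$,*

$$
P(y^t)\le P(z)+\frac{\|y^j-z\|^2}{2W_j}+\beta\Big(1+\log_2\frac{W_j}{\bar\alpha}\Big).
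$$

The proof follows the method of [10] and is given in the Appendix.

### B. Convergence Theorem

The finite-time bound below holds for all positive step-sizes. The asymptotic statements use the following condition.

**Assumption V.3.** The step-sizes satisfy $\alpha^t\to0$ and $\sum_t\alpha^t=\infty$.

**Theorem V.4.** *Let Assumption II.1 hold and let $M>\mu^\star$. Consider Algorithm 1 with any choice of primal-dual pairs.*

*(i) For all $0\le k<t$, in the notation (10),*

$$
E^t\le\frac{R_k^2}{A}+(2+3\log_2N)\,mM^2\bar\alpha+(2N+3+6\log_2N)\,\bar\epsilon . \tag{12}
$$

*(ii) Under Assumption V.3, $\ \limsup_tE^t\le(2N-1)\limsup_t\epsilon^t$.*

*(iii) Under Assumption V.3, if $\epsilon^t\to0$, then $E^t\to0$ and every limit point of $(x_1^t,\dots,x_N^t)$ solves (1).*

*(iv) If, in addition to the hypotheses of (iii), $\sum_t\alpha^t\epsilon^t<\infty$, then $y^t$ converges to a point of $Y^\star$.*

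*Proof.* (i) Let $Q=16N^2m^2$. We show that

$$
P(y^t)-f^\star\le\frac{R_k^2}A+2(N-1)\bar\epsilon+\beta\big(2+\log_2(Q+1)\big). \tag{13}
$$

If $A\le2Q\bar\alpha$, then $W_k\le(2Q+1)\bar\alpha$. In this case (13) follows from Lemma V.2, with $j=k$ and with $z$ the projection of $y^k$ onto $Y^\star$.

If $A>2Q\bar\alpha$, let $j$ be the largest index with $W_j\ge Q\bar\alpha$. Since $W_t=\bar\alpha$, we have $j<t$ and $W_j<(Q+1)\bar\alpha$. The step-sizes with indices $j,\dots,t-1$ therefore sum to less than $Q\bar\alpha<A/2$. Those with indices $k,\dots,j-1$ sum to more than $A/2$. Lemma V.1 and Proposition IV.4, applied on $[k,j]$, give

$$
P(z^j)-f^\star\le\frac{R_k^2}A+2(N-1)\bar\epsilon,\qquad\frac{\|y^j-z^j\|^2}{2W_j}\le\frac{QmM^2\bar\alpha^2}{2Q\bar\alpha}\le\beta .
$$

Lemma V.2 with $z=z^j$ now yields (13).

Since $2m\le N(N-1)$, we have $Q+1\le4N^6$. Combining this with (13) and (6) gives (12).

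(ii) Combine (6), Lemma V.1, Proposition IV.4 and the Lipschitz continuity of $P$ to obtain

$$
E^t\le\frac{R_k^2}{2A}+(2N-1)\bar\epsilon+4Nm^2M^2\bar\alpha .
$$

Let $t\to\infty$ and then $k\to\infty$.

(iii) Since $E^t\ge0$, point (ii) gives $E^t\to0$. The claim on limit points follows from (5) and the continuity of $f_i$ and $g_i$.

(iv) By (iii), (6) and Lemma IV.1, the sequence $y^t$ has a limit point $y^\star\in Y^\star$. Sum (11) with $z=y^\star$ and apply Proposition IV.4. For every $k$,

$$
\sup_{t>k}\|y^t-y^\star\|\le\Big(\|y^k-y^\star\|^2+2\sum_{j\ge k}\alpha^j\epsilon^j\Big)^{1/2}+4Nm^{3/2}M\sup_{j\ge k}\alpha^j .
$$

The right-hand side tends to zero along a subsequence on which $y^k\to y^\star$. ∎

Under the hypotheses of [8], we have $\epsilon^t\to0$ and $f_i^t(x_i^t)-f_i(x_i^t)\to0$. Point (iii) then contains parts (ii) and (iii) of the main theorem of [8]. This qualitative statement could also be derived from [9]. The improvement lies in points (i), (ii) and (iv).

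With exact costs and a constant step-size $\alpha$, the step-size term in (12) is $(2+3\log_2N)mM^2\alpha$. The corresponding term of [12, Theorem 3] is $(N-\frac12)mM^2\alpha$. Tuning $\alpha$ gives an error of order $R_0M\sqrt{m\log N/t}$, whereas the sharp order for general convex functions is $R_0M\sqrt{m\min\{N,\log t\}/t}$.

If the step-sizes and errors are bounded, then so is $R_k$. Indeed, by (15) in the Appendix, the distance to $Y^\star$ decreases whenever $y^t$ lies outside a fixed compact sublevel set, and all steps have bounded length. Taking $k=\lfloor t/2\rfloor$ in (12), the step-sizes $\alpha^t=a/\sqrt{t+1}$ therefore give

$$
E^t=O\Big(t^{-1/2}+\max_{\lfloor t/2\rfloor\le j\le t}\epsilon^j\Big),
$$

with no logarithm of $t$ in either term. These step-sizes are excluded in [8].

## VI. Worst-case Examples

This section shows how close Theorem V.4 is to optimal. All the examples have

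$$
b=0,\qquad X_i=[-D,D],\qquad g_i(x)=x,\qquad f_i(x)=\varphi_i(x)-\tfrac M2x ,
$$

where $\varphi_i$ is convex and $\frac M2$-Lipschitz, with $\varphi_i\ge\varphi_i(0)=0$. Assumption II.1 then holds, with $f^\star=0$ and $\mu^\star=M/2$. The estimates are $f_i^t(x)=\varphi_i^t(x)-\frac M2x$, where $\varphi_i^t$ is convex and $\frac M2$-Lipschitz.

If $|y_i^t|<D$, then $(y_i^t,0)$ solves the local problem, and its multipliers form the set $\frac M2-\partial\varphi_i^t(y_i^t)$. Since $L$ annihilates constant vectors, inside the box we have

$$
y^{t+1}=y^t-\alpha^tLs,\quad s_i\in\partial\varphi_i^t(y_i^t),\qquad E^t\ge P(y^t)=\sum_i\varphi_i(y_i^t). \tag{14}
$$

### A. Necessity of the Convergence Conditions

**Proposition VI.1.** *Fix a connected graph, positive step-sizes $\alpha^t$, and non-negative numbers $\delta^t\to0$. Consider all instances, initializations and oracles with $\sum_i\sup_{X_i}|f_i^t-f_i|\le\delta^t$.*

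1. *We have $E^t\to0$ in all cases if and only if Assumption V.3 holds.*
2. *The sequence $y^t$ converges to a point of $Y^\star$ in all cases if and only if Assumption V.3 holds and $\sum_t\alpha^t\delta^t<\infty$.*

*Both equivalences remain true if agents always select the smallest multiplier, as in [8].*

*Proof.* Sufficiency follows from Theorem V.4. For necessity, note that either conclusion implies $\operatorname{dist}(y^t,Y^\star)\to0$.

If $\sum_t\alpha^t<\infty$, the trajectory has length at most $\sqrt m\,M\sum_t\alpha^t$. From a distant starting point, it cannot approach the compact set $Y^\star$.

If $\alpha^t\not\to0$, take exact oracles with $\varphi_1(x)=\frac M4|x|$ and $\varphi_i(x)=\frac M2|x|$ for $i\ge2$. Then $Y^\star=\{0\}$. With the smallest multipliers, (14) has $|s_1|=M/4$ and $|s_i|=M/2$ for $i\ge2$. By (7), $\|y^{t+1}-y^t\|\ge\alpha^tM/4$ whenever $y^t$ is inside the box. Hence $y^t\not\to0$.

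Finally, let Assumption V.3 hold with $\sum_t\alpha^t\delta^t=\infty$. Take $D=1$, $y^0=0$ and $\varphi_i=0$ for all $i$. Put $c^t=\min\{\delta^t,M/2\}$ and $a=1/(4d_1)$. Keep all oracles exact until a time after which $\alpha^tc^t\le a$. From then on, give agent 1 the estimate $\varphi_1^t(x)=\pm c^tx$.

The multipliers are unique, and $y^t=\theta^tLe_1$ with $\theta^{t+1}=\theta^t\mp\alpha^tc^t$. Choose the signs so that $\theta^t$ increases until $\theta^t\ge a$, then decreases until $\theta^t\le-a$, and so on. Every phase ends, because $\sum_t\alpha^tc^t=\infty$. Throughout, $|y_i^t|\le2ad_1<1$, so (14) applies. Hence $y^t$ does not converge. ∎

With $\alpha^t=1/(t+1)$ and $\delta^t=1/\log(t+2)$, the last example satisfies all the hypotheses of [8, Theorem V.4] and violates its part (i).

### B. The Step-size Term Is Nearly Optimal

**Proposition VI.2.** *For every integer $K\ge2$, there is a connected graph with $N\le5(64K^2)^K$ nodes that has the following property. For every constant step-size $\alpha$, there are an instance with exact oracles and a run with $y^0\in Y^\star$ such that, for some $t$,*

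$$
E^t\ge\frac K{1152}\,mM^2\alpha .
$$

Here $R_0=\bar\epsilon=0$. The factor $\log N$ in (12) therefore cannot be replaced by $o(\log N/\log\log N)$. In the construction, an oscillating clique acts as a pump. It moves the resource into or out of $K$ storage nodes, each on a faster time scale than the previous one.

*Proof.* The functions $\varphi_i$ will be positively homogeneous, so by scaling we may take $\alpha=1$ and $M=2$. We choose $D$ large enough to contain the finite trajectory constructed below. Put

$$
r=64K^2,\quad\nu=r^K,\quad n=4\nu+1,\quad Z=\frac{\nu^2}2,\quad\ell_k=r^{K-k},\quad h_k=\frac{K+k-1}{8K}.
$$

*The instance.* Take a clique on $n$ nodes, consisting of a hub, $2\nu$ *plus* nodes and $2\nu$ *minus* nodes. For $k=1,\dots,K$, attach to the hub a path with $\ell_k$ edges. Its endpoint is *storage node* $k$, and we denote its allocation by $w_k$. Then $N\le5\nu$ and $m\le9\nu^2$. The costs are as follows.

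- Plus nodes have $\varphi_i(x)=\max\{x/2,-x\}$, and we set $c_i=1/2$.
- Minus nodes have $\varphi_i(x)=\max\{x,-x/2\}$, and we set $c_i=-1/2$.
- Storage node $k$ has cost $h_k|x|$.
- The hub and the interior path nodes have cost $|x|$.

The run starts at $y^0=0$ and has $K$ consecutive stages. Stage $k$ has *target* $\tau_k=(-1)^k\big(h_k+\frac1{16K}\big)$, and it ends as soon as $|w_k|\ge Z$.

We maintain the following invariant. There is a number $\pi$ within $1/(2\nu)$ of the current target such that at most $\nu$ plus nodes and at most $\nu$ minus nodes are *loaded*, meaning $y_i=n(c_i-\pi)$. Every other node, except the storage nodes, has $y_i=0$. Initially this holds with $\pi=\tau_1$ and no loaded node.

*Slopes on the paths.* For $u\in\mathbb R$, let $\sigma_k(u)$ be the subderivative of $h_k|\cdot|$ at $w_k$ that is nearest to $u$. Put

$$
q_k(u)=\frac{u-\sigma_k(u)}{\ell_k},\qquad q=\sum_kq_k .
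$$

These functions are continuous. On $[-\frac14,\frac14]$ they satisfy $|q_k|\le1/(2\ell_k)$ and $|q|\le1$. This interval contains $[\pi-\frac1n,\pi+\frac1n]$, so there is $u$ with $|u-\pi|\le1/n$ and

$$
u+q(u)/n=\pi .
$$

Give slope $u$ to the hub and slope $\sigma_k(u)$ to storage node $k$, and interpolate linearly along each path. The interior path nodes stay at zero, and the new storage values are $w_k^+=w_k+q_k(u)$.

*Evolution of the storage nodes.* During stage $k$ we have $|u-\tau_k|\le1/\nu\le1/(32K)$, and therefore

$$
h_k+\tfrac1{32K}\le(-1)^ku<h_{k+1}\le\tfrac14 .
$$

Consequently, the storage nodes $j>k$ stay at zero. At each iteration, $(-1)^kw_k$ increases by at least $1/(32K\ell_k)$ and by at most $1/2$. Stage $k$ thus lasts at most $32K\ell_kZ$ iterations. After it ends, $w_k$ changes in total by at most

$$
\frac1{2\ell_k}\sum_{j>k}32K\ell_jZ\le\frac{32KZ}r=\frac Z{2K}.
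$$

Hence $|w_k-(-1)^kZ|\le Z/K$ from the end of stage $k$ onward. Because the signs alternate, the number $V^+=-\sum_kw_k^+$ always satisfies $|V^+|\le2Z\le n\nu/4$. This estimate uses only the path slopes chosen up to the current iteration.

*Slopes on the clique.* Let $\tau$ be the target of the next iteration, with $\tau=\tau_K$ after the last one. Let $\kappa$ be an integer nearest to $\nu/2+\nu\tau+V^+/n$. Then $0\le\kappa\le\nu$, and

$$
\pi^+=\frac{\kappa-\nu/2-V^+/n}\nu
$$

is within $1/(2\nu)$ of $\tau$. Select $\kappa$ plus nodes and $\nu-\kappa$ minus nodes that are not currently loaded. Set $y_i^+=n(c_i-\pi^+)$ on these nodes and $y_i^+=0$ on the rest of the clique. These values sum to $V^+$.

Give each plus or minus node the slope $s_i=\pi+(y_i-y_i^+)/n$. It is a valid subderivative in each of the three cases.

- At a loaded node it equals $c_i$, and $y_i$ has the sign of $c_i$.
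- At a selected node, $y_i=0$ and the slope is $\pi+\pi^+-c_i$. This lies in $[-1,0]$ for a plus node and in $[0,1]$ for a minus node.
- At any other node, $y_i=0$ and the slope is $\pi\in[-\frac14,\frac14]$.

The current allocations on the clique sum to $V^++q(u)$. The slopes on the clique therefore sum to $u+(n-1)\pi+q(u)/n=n\pi$. It follows that $(Ls)_i=n(s_i-\pi)=y_i-y_i^+$ at the plus and minus nodes, and that $(Ls)_i=n(u-\pi)+q(u)=0$ at the hub. This is a valid iteration of (14), and it preserves the invariant.

After stage $K$, all $|w_k|\ge Z/2$ and all $h_k\ge1/8$. Hence $E^t\ge KZ/16\ge Km/288$. This is the claim, since $M^2\alpha=4$. ∎

This run uses the freedom to select multipliers. A tie-break rule does not prevent it once arbitrarily small learning errors are allowed. Indeed, let $\varphi_i^t$ be the maximum of $\varphi_i-\delta$ and the tangent line of slope $s_i$ at $y_i^t$. For any $\delta>0$, the required multiplier is then unique.

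### C. The Learning Term Is Optimal on Every Graph

Label the nodes so that $\{1,\dots,k\}$ induces a connected subgraph for every $k$. A breadth-first order has this property.

**Proposition VI.3.** *Fix a connected graph, step-sizes satisfying Assumption V.3, and numbers $\delta_1,\dots,\delta_N,\eta>0$. There are an instance and a run with $\sup_{X_i}|f_i^t-f_i|\le\delta_i$ for all $i$ and $t$, such that*

$$
\limsup_{t\to\infty}E^t\ge2\sum_{i=1}^N(N-i)\,\delta_i-\eta .
$$

*Proof.* We construct Lipschitz convex functions $\varphi_i$ and a polygonal path in $H$ starting at $0$. Each segment of the path will have direction $-Ls$ for some vector $s$. It will also come with affine functions $a_i\le\varphi_i$, of slope $s_i$, such that $\varphi_i(y_i)-a_i(y_i)<2\delta_i$ on the segment.

Start with $\varphi_i(x)=|x|$, and add one segment for each $k=N,N-1,\dots,2$. Let $q$ be the current endpoint. We maintain the property that, for each $i\le k$, the path built so far satisfies $y_i\ge q_i$.

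*Direction of the segment.* Solve the Dirichlet problem

$$
h_k=1,\qquad h_i=0\ \ (i>k),\qquad(Lh)_i=-\gamma\ \ (i<k).
$$

For $\gamma=0$, the maximum principle and the connectedness of $\{1,\dots,k\}$ give $h_i>0$ for all $i\le k$. Fix $\gamma>0$ small enough that this remains true.

Choose $\sigma_i\in\partial\varphi_i(q_i)$, and set $s=\sigma-\Theta h$ and $v=-Ls$. Fix $\Theta>0$ so large that $v_i<0$ for all $i<k$. The new segment runs from $q$ to $q+Tv$, where $T>0$ will be small. Its affine functions are $a_i(x)=\varphi_i(q_i)+s_i(x-q_i)$.

*Modification of the costs.* Fix $0<\eta'<2\min_i\delta_i$. For $i\le k$, add the function $\Lambda_i(q_i-x)_+$ to $\varphi_i$, where

$$
\Lambda_k=\Theta,\qquad\Lambda_i=\frac{2\delta_i-\eta'}{T|v_i|}\quad(i<k).
$$

The added functions are non-negative and vanish on the earlier path, so the earlier segments keep their properties. For small $T$ we have $\Lambda_i\ge\Theta h_i$, and hence $a_i\le\varphi_i$ on $\mathbb R$.

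On the new segment, the gap $\varphi_i-a_i$ is at most $2\delta_i-\eta'+O(T)$ for $i<k$, and it is $O(T)$ for $i\ge k$. It is therefore below $2\delta_i$ for small $T$. Along the segment, $\sum_i\varphi_i$ increases by at least $\sum_{i<k}(2\delta_i-\eta')-O(T)$. The coordinates $i<k$ decrease, so the induction continues.

For small $\eta'$ and small durations, the value of $\sum_i\varphi_i$ at the final endpoint is at least $2\sum_i(N-i)\delta_i-\eta$. Also, $0$ is the unique minimizer of each $\varphi_i$. Now dilate the path, together with the arguments of all $\varphi_i$ and $a_i$, until every slope is at most $M/2$ in absolute value. This preserves values and directions. Choose $D$ so that the path lies in the open box.

*The oracles.* For a given segment, use the estimates

$$
\varphi_i^t=\max\{\varphi_i-2\delta_i,\ a_i\}+\delta_i .
$$

They are within $\delta_i$ of $\varphi_i$. In a neighborhood of the segment they are differentiable with slopes $s_i$, so (14) moves in the direction $-Ls$ there.

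Suppose that $y^t$ is close to $0$ and that all later step-sizes are small. Use the estimates of each segment in turn, until the accumulated step-size reaches the duration of that segment. The iterates follow the path with error $O(\|y^t\|+\sup_{j\ge t}\alpha^j)$, and so they arrive near its endpoint. Then switch to exact oracles. By Theorem V.4, the iterates return as close to $0$ as we wish. Repeating this cycle with errors tending to zero proves the claim. ∎

Concentrating the error on agent 1 shows that the constant $2N-1$ in Theorem V.4(ii) cannot be lowered below $N-1$ on any connected graph. If every agent has uniform error at most $\delta$, the worst-case value of $\limsup_tE^t$ lies between $N(N-1)\delta$ and $2N(2N-1)\delta$.

## VII. Conclusions

Distributed primal decomposition follows a proximal point sequence with an error proportional to the step-size, uniformly in time. This gives necessary and sufficient conditions for convergence when the costs are learned online. It also gives a last-iterate bound whose step-size term depends logarithmically, rather than linearly, on the dimension. A gap of order $\log\log N$ remains in that term, and a gap of about two remains in the asymptotic effect of the learning errors. The tracking argument uses the single coupling constraint and the fixed graph of [8], and we make no claim beyond that setting.

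## Appendix

### A. Proof of Lemma V.2

By (4), (7) and Lemma IV.2, for $z\in Y$ and $k\le l<t$,

$$
\|y^{l+1}-z\|^2\le\|y^l-z\|^2-2\alpha^l\big(P(y^l)-P(z)-\beta\big). \tag{15}
$$

The point $y^t$ does not depend on $\alpha^t$, so in this proof we may set $\alpha^t=\bar\alpha$. Then (15) also holds for $l=t$, and $W_j=\sum_{l=j}^t\alpha^l$. Define $S_j=W_j^{-1}\sum_{l=j}^t\alpha^lP(y^l)$. Summing (15) gives

$$
S_j\le P(z)+\beta+\frac{\|y^j-z\|^2}{2W_j}. \tag{16}
$$

In particular, $S_l\le P(y^l)+\beta$. Therefore, for $l<t$,

$$
W_{l+1}S_{l+1}=W_lS_l-\alpha^lP(y^l)\le W_{l+1}S_l+\alpha^l\beta .
$$

We have $\alpha^l\le W_{l+1}$, and $x\le\log_2(1+x)$ on $[0,1]$. Hence $S_{l+1}\le S_l+\beta\log_2(W_l/W_{l+1})$. Summing over $j\le l<t$ gives

$$
P(y^t)=S_t\le S_j+\beta\log_2(W_j/\bar\alpha).
$$

Together with (16), this proves the lemma. ∎
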